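# Random Features for the $L_1$ Loss of the Label Distribution Learning Machine: A Sharp Quadratic Lower Bound at Large Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Label Distribution Learning Machine learns the top label by fitting its one-hot vector within $L_1$ distance $\rho$. With $m$ labels, inputs of norm at most $r$ and weight vectors of norm at most $\Lambda$, its generalization bound grows linearly in $m\Lambda r$. We show that this quantity determines how many random features the fit needs. First, fix $0\le\rho<\rho'<1$, and let $m\to\infty$ and $\Lambda r/\log m\to\infty$. To keep expected $L_1$ error at most $\rho'$ on every training set that can be fitted within $\rho$,
$$(1+o(1))\,\frac{2}{\pi}\Big(\frac{m\Lambda r}{\rho'-\rho}\Big)^2$$
data-independent features are necessary and sufficient. The lower bound allows arbitrary nonlinear feature maps and linear readouts of any norm. On the same training sets, the multi-class hinge loss needs a number of features only logarithmic in $m$. Second, for constant $\Lambda r\ge4$ we prove a lower bound whose exponent in $m$ tends to $2$ as $\Lambda r$ grows. Third, the quadratic law fails for $\rho=0$ and constant $1<\Lambda r<2$, so some condition on the norm is needed.

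## 1. Introduction

Label Distribution Learning (LDL) (Geng, 2016) describes an instance by a distribution over $m$ labels. To use LDL for classification, Wang & Geng (2021) proposed the Label Distribution Learning Machine. Its first component, the Support Vector Regression Machine (SVRM), asks a linear predictor $f$ to satisfy $\|f(x)-e_y\|_1\le\rho$, where $e_y$ is the one-hot vector of the top label. Their Theorem 3 bounds the classification error on $n$ examples by an empirical margin loss, a confidence term, and the complexity term
$$\frac{2\sqrt2\,m\Lambda r}{(1-\rho)\sqrt n}.$$
The same theorem includes a multi-class SVM bound that is also linear in $m$. The two approaches therefore appear to pay the same price for many labels.

For classification error, the factor $m$ can be reduced. Since
$$f_y(x)-f_j(x)\ge1-\|f(x)-e_y\|_1\qquad(j\ne y),\tag{1}$$
known multi-class margin bounds replace it by $\sqrt m$ up to logarithms (Lei et al., 2019). We ask whether a similar improvement is possible for the number of features. A margin normally allows the inputs to be replaced by a few random features before training. The coordinate-by-coordinate analysis of this step costs an $L_1$ error of order $m\Lambda r/\sqrt q$ with $q$ features, which is the same expression as above with $q$ in place of $n$.

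Here the factor $m$ cannot be improved when $\Lambda r$ is large, and neither can the leading constant. Our contributions are as follows.

- We prove that the best worst-case $L_1$ error of $q$ data-independent features is
$$\min\Big\{1,\ \rho+\sqrt{\tfrac2\pi}\,\frac{m\Lambda r}{\sqrt q}\Big\}+o(1)$$
when $m\to\infty$, $\Lambda r/\log m\to\infty$ and $q=O(m^2\Lambda^2r^2)$. The zero predictor has error $1$.
- In this regime we obtain an exponential separation between the two losses. The feature count grows as $m^2$ for the SVRM loss and at most as $\log m$ for the multi-class hinge loss.
- For constant $\Lambda r\ge4$, we prove that $m^{2-64/(\Lambda r)^2}$ features are necessary for error bounded away from $1$. For constant $\Lambda r>1$ and $\rho=0$, we show that $m^{\Lambda r+o(1)}$ features suffice.

These lower bounds concern the loss that SVRM minimizes. They are not lower bounds on classification error.

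Section 2 reviews related work, Section 3 gives the definitions, Section 4 states the results, and Section 5 concludes. The theorems are proved in the appendix.

## 2. Related Work

Wang & Geng (2019) related $L_1$ approximation of label distributions to classification, and Wang & Geng (2021) developed this relation into a margin method. Both works give upper bounds on risk.

Random projection approximately preserves ordinary margins (Arriaga & Vempala, 1999; Ben-David et al., 2002). Kamath et al. (2020) defined probabilistic dimension complexity, of which our definition is a multi-class version, and gave the projection upper bound for Lipschitz losses. Our Theorem 1 is this standard argument with explicit constants.

General lower bounds for random features are known for squared loss (Kamath et al., 2020; Hsu et al., 2021). Squared loss does not exhibit the effect studied here. On exactly fitted data, the proof of Theorem 1 gives squared error at most $m\Lambda^2r^2/(q-2)$, so the feature count is at most linear in $m$.

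The closest quadratic lower bound that we know is due to Garg et al. (2026). Using Alon's rank bound, they showed that linear encoding and decoding of all $k$-sparse vectors with small uniform error needs dimension nearly quadratic in $k$. There, one decoder serves every vector. Here the encoder may be nonlinear, the readout is refitted to each training set, and only average error is charged.

Our proofs use several known tools. Lemma 1 is a version for general measures of the coherence-reducing reweighting of Cohen et al. (2015). Lemma 4 compares a Gaussian sign with its linear part, as in the proof of Grothendieck's inequality by Rietz (1974). Theorem 4 uses the locality-sensitive filters of Becker et al. (2016).

## 3. Preliminaries

Let $m\ge2$, $0\le\rho<1$ and $\kappa=\Lambda r$. Write $|\cdot|$ for the Euclidean norm and $C$ for an absolute constant that may change between lines. The hypothesis space is that of Wang & Geng (2021),
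$$\mathcal F=\{x\mapsto W^\top x:\ |w_j|\le\Lambda\text{ for all }j\in[m]\}.$$

A training set $S=((x_t,y_t))_{t\le n}$ has inputs in $\mathbb R^d$ with $|x_t|\le r$ and labels in $[m]$. It is **$\rho$-separable** if some $f\in\mathcal F$ satisfies $\|f(x_t)-e_{y_t}\|_1\le\rho$ for all $t$. Equivalently, the $\rho$-insensitive loss $(\|f(x)-e_y\|_1-\rho)_+$ of SVRM vanishes on $S$.

For a measurable feature map $\varphi:\mathbb R^d\to\mathbb R^q$, let
$$A(\varphi,S)=\inf_{V\in\mathbb R^{q\times m}}\frac1n\sum_{t=1}^n\|V^\top\varphi(x_t)-e_{y_t}\|_1 .$$
A random feature map is jointly measurable in the input and a random seed. It may depend on all the parameters, but not on $S$.

**Definition.** The minimax error of $q$ random features is
$$\mathcal E_q=\sup_d\ \inf_{\text{random }\varphi}\ \sup_{\rho\text{-separable }S}\ \mathbb E_\varphi A(\varphi,S),$$
where $S$ may have any finite size.

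Taking $V=0$ gives $\mathcal E_q\le1$. Also, $\mathcal E_q$ is nonincreasing in $q$.

## 4. Theoretical Results

We begin with the guarantee of a Gaussian projection.

**Theorem 1.** For $q\ge3$,
$$\mathcal E_q\le\rho+\sqrt{\tfrac2\pi}\,\frac{m\kappa}{\sqrt{q-2}}.$$
If $q\ge4\lceil\log m\rceil$, then on every $\rho$-separable set the same features and readout $f$ have expected multi-class hinge loss
$$\mathbb E\max_{j\ne y}\Big(1-\frac{f_y(x)-f_j(x)}{1-\rho}\Big)_+\le\frac{7\kappa}{1-\rho}\sqrt{\frac{\lceil\log m\rceil}{q}}.$$

The main result is a lower bound for all feature maps.

**Theorem 2.** Let $\kappa\ge1$ and $q\ge1$, and put
$$\eta=\sqrt{\tfrac2\pi}\,\frac{m\kappa}{\sqrt q},\qquad\Delta=\Big(1+\frac{\sqrt q}{m\kappa}\Big)\frac{\log(qm\kappa)}{\kappa}.$$
Then
$$\mathcal E_q\ge\min\{1,\rho+\eta\}-C\big(m^{-1}+\Delta^{2/3}\big).$$

**Corollary 1.** Fix $0\le\rho<\rho'<1$, and let $m\to\infty$ and $\kappa/\log m\to\infty$. The least $q$ with $\mathcal E_q\le\rho'$ is
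$$(1+o(1))\,\frac2\pi\Big(\frac{m\kappa}{\rho'-\rho}\Big)^2 .$$
Moreover, $\mathcal E_q\to1$ whenever $q\le\frac2\pi\big(\frac{m\kappa}{1-\rho}\big)^2$.

**Proof.** If $q=O(m^2\kappa^2)$, then $\Delta=O(\log(m\kappa)/\kappa)\to0$. Theorems 1 and 2, together with $\mathcal E_q\le1$, give $\mathcal E_q=\min\{1,\rho+\eta\}+o(1)$. Both claims follow from this and monotonicity in $q$. $\square$

The second claim has a direct meaning for SVRM. Below that threshold and in sufficiently high dimension, every random feature map has a $\rho$-separable training set on which the optimal $\rho$-insensitive loss is $1-\rho-o(1)$ in expectation. This follows from $(t-\rho)_+\ge t-\rho$. Asymptotically, no readout improves on the zero predictor, although the original inputs allow zero loss.

There is also a consequence for the clipped margin loss $\Phi_\rho(t)=\min\{1,(t-\rho)_+/(1-\rho)\}$. For $t\le B+1$ we have $\Phi_\rho(t)\ge(t-\rho)/(B+1-\rho)$. On the same training set, consider readouts whose outputs have $L_1$ norm at most $B$. Their least empirical margin loss has expectation at least $(1-\rho-o(1))/(B+1-\rho)$.

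The remaining theorems address constant $\kappa$.

**Theorem 3.** For $\kappa\ge4$, $m\ge6$ and $q\ge3$,
$$\mathcal E_q\ge1-\frac2q-5\Big(\frac{q^{1+32/\kappa^2}}{(m-1)^2}\Big)^{1/3}.$$

By monotonicity, for fixed $\kappa\ge4$ and $\alpha<2/(1+32/\kappa^2)$, we have $\mathcal E_q\to1$ as $m\to\infty$ with $q\le m^\alpha$. Note that $2/(1+32/\kappa^2)>2-64/\kappa^2$.

**Theorem 4.** Let $\rho=0$ and fix $1<\kappa<\alpha$. If $q=\lceil m^\alpha\rceil$, then $\mathcal E_q\to0$ as $m\to\infty$.

Thus the quadratic law does not extend to all values of $\kappa$.

## 5. Conclusion

For many labels and $\Lambda r\gg\log m$, the square of $m\Lambda r/(1-\rho)$, multiplied by $2/\pi$, is the threshold at which random features begin to reduce the worst-case SVRM loss. No nonlinear feature map lowers this threshold asymptotically.

Two questions remain open. We have not determined the exact exponent of $m$ for constant $\Lambda r$. We also have no quadratic lower bound for the clipped loss $\Phi_\rho$ when outputs are unbounded.

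---

## Appendix

Theorems 2 and 3 share a construction and three lemmas, which we give first. Let $\mu=N(0,I_d)$. For a function $h$, write $\|h\|_p$ for its $L_p(\mu)$ norm. Call a linear space $\mathcal H$ of bounded measurable functions **regular** if $\dim\mathcal H\le q$ and
$$\sup_x|h(x)|\le q^2\|h\|_1\qquad\text{for all }h\in\mathcal H.$$
In a regular space,
$$\|h\|_t\le q^{2(1-1/t)}\|h\|_1\qquad(t\ge1).\tag{2}$$

**Lemma 1.** For every measurable $\varphi:\mathbb R^d\to\mathbb R^q$ there is a measurable $s:\mathbb R^d\to[0,1]$ such that $\mu(s<1)\le2/q$ and $\{s\langle v,\varphi\rangle:v\in\mathbb R^q\}$ is regular.

**Proof of Lemma 1.** Choose $R$ with $\mu(|\varphi|>R)\le1/q$, and let $\psi=\varphi\,\mathbf 1\{|\varphi|\le R\}$. Starting from $s_0=1$, define
$$\Sigma_k=\mathbb E[s_k^2\psi\psi^\top]+2^{-k}I,\qquad s_{k+1}^2=\min\Big\{1,\frac{q^2}{\psi^\top\Sigma_k^{-1}\psi}\Big\},$$
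with $s_{k+1}=1$ where $\psi=0$. By induction, $s_k$ decreases pointwise and $\Sigma_k$ decreases in the positive semidefinite order. Hence
$$q^2\mu(s_{k+1}<1)\le\mathbb E[s_{k+1}^2\psi^\top\Sigma_k^{-1}\psi]\le\mathbb E[s_k^2\psi^\top\Sigma_k^{-1}\psi]\le q.$$
So $s=\mathbf 1\{|\varphi|\le R\}\lim_ks_k$ satisfies $\mu(s<1)\le2/q$.

By Cauchy–Schwarz, $s_{k+1}^2\langle v,\psi\rangle^2\le q^2v^\top\Sigma_kv$. Taking limits, $h=s\langle v,\varphi\rangle$ satisfies
$$\sup h^2\le q^2\,\mathbb Eh^2\le q^2\sup|h|\cdot\|h\|_1.\qquad\square$$

**Lemma 2.** Let $Z$ be a random linear functional on a regular space $\mathcal H$, with $\mathbb EZ(h)^2\le b^2\|h\|_1^2$ for all $h$. Then
$$\mathbb E\sup_{\|h\|_1\le1}Z(h)^2\le qb^2.$$

**Proof of Lemma 2.** Almost surely, $Z$ vanishes on the null space of the quadratic form $h\mapsto\mathbb EZ(h)^2$. Take a basis $(h_i)$ of a complement that is orthonormal for this form. If $\|h\|_1\le1$, the coefficients of $h$ on this basis have Euclidean norm at most $b$. Thus $Z(h)^2\le b^2\sum_iZ(h_i)^2$, and the right side has expectation at most $qb^2$. $\square$

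**The hard distribution.** Assume $\kappa\ge4$ and $m\ge6$. Put
$$M=m-1,\qquad c=(\kappa^2-6)^{-1/2},\qquad\tau^2=(5+\rho^2/2)c^2,\qquad\sigma^2=1-\tau^2\ge0.45.$$
Draw $u,g_1,\dots,g_M$ independently from $\mu$. For an ordered triple $\iota=(i,j,k)$ of distinct elements of $[M]$, let
$$a_\iota=c\Big(2u+g_i+\frac\rho2(g_j-g_k)\Big)\sim N(0,\tau^2I_d).$$

Given $(u,g)$, the *foreground* distribution $P_0$ draws a uniform triple $\iota=(i,j,k)$ and an independent $\xi\sim\mu$, and outputs $(x,y)=(a_\iota+\sigma\xi,\,i)$. The *background* distribution outputs $(\xi,m)$. After averaging over $(u,g)$, the input has law $\mu$ in every component.

For $\lambda\in[0,1]$ and $l\in[M]$, define
$$\psi_l(t,y)=\mathbf 1\{y\ne l\}|t|-\lambda\mathbf 1\{y=l\}t,\qquad G_l(h)=M\,\mathbb E_{P_0}\psi_l(h(x),y).$$
Thus $G_l(h)$ compares the cost of a score $h$ on the other labels with its benefit on label $l$.

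**Lemma 3.** Fix $\lambda\in[0,1]$ and $b>0$. Suppose that, for every $d\ge q$, every regular $\mathcal H$ and every $l\in[M]$, there is a linear functional $Z_l$, depending on $(u,g)$, such that
$$G_l(h)\ge Z_l(h),\qquad\mathbb EZ_l(h)^2\le b^2\|h\|_1^2\qquad\text{for all }h\in\mathcal H.$$
Then
$$\mathcal E_q\ge\lambda-\frac2q-5\Big(\frac{qb^2}{M^2}\Big)^{1/3}.$$

**Proof of Lemma 3.** Let $\beta=(qb^2/M^2)^{1/3}$. We may assume $\beta<1$. Let $P$ give weight $\beta$ to the background and $1-\beta$ to the foreground. Given $(u,g)$, draw $n$ independent examples $(x_t,y_t)$ from $P$. Form the training set $S$ with inputs
$$\bar x_t=r\Big(\frac{\gamma x_t}{\sqrt d},\ \frac2\kappa\Big)\in\mathbb R^{d+1},\qquad\gamma=\sqrt{1-5/\kappa^2}.$$

*Separability.* Fix $n$, condition on the components from which the examples were drawn, and let $d\to\infty$. All limits in this step are in probability. We have $|\bar x_t|^2\to r^2(1-\kappa^{-2})<r^2$. Define
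$$w_l=\Big(\frac{g_l}{cr\gamma\sqrt d},\,0\Big)\quad(l\le M),\qquad w_m=\Big(-\frac{u}{2cr\gamma\sqrt d},\,\frac\Lambda2\Big).$$
Since $c\gamma>1/\kappa$, all these norms have limits strictly below $\Lambda$.

The output $W^\top\bar x_t$ tends to $e_m$ for a background example. It tends to $e_i+\frac\rho2(e_j-e_k)$ for an example from the triple $(i,j,k)$. Let $T$ have these limits as its rows, and let $X$ have columns $\bar x_t$. The matrix $X^\top X$ has a limit that is at least $r^2\gamma^2\sigma^2I$. Therefore
$$W+X(X^\top X)^{-1}(T-X^\top W)$$
produces the outputs $T$ exactly, and its difference from $W$ tends to zero. Hence $S$ is $\rho$-separable with probability tending to one. This event does not involve the feature map.

*The loss of a fixed map.* Fix a deterministic feature map and regard it as a function $\varphi$ of $x$ through $x\mapsto\bar x$. Take $s$ and the regular space $\mathcal H$ from Lemma 1. Write $\hat{\mathbb E}$ and $\hat P$ for sample averages and frequencies.

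Let $\zeta_l=M^{-1}\sup_{\|h\|_1\le1}|Z_l(h)|$. Lemma 2 gives $\mathbb E\zeta_l^2\le\beta^3$, so $\Pr(\zeta_l>\beta/2)\le4\beta$. Also,
$$\mathbb E_P\psi_l(h(x),y)=\beta\|h\|_1+\frac{1-\beta}MG_l(h)\ge(\beta-\zeta_l)\|h\|_1 .$$

Let $\zeta_l'=\sup_{\|h\|_1\le1}(\mathbb E_P-\hat{\mathbb E})\psi_l(h(x),y)\ge0$. The function $\psi_l$ is $1$-Lipschitz in its first argument. Symmetrization and contraction (Mohri et al., 2018), applied conditionally on $(u,g)$, give
$$\mathbb E\zeta_l'\le2\,\mathbb E\sup_{\|h\|_1\le1}\frac1n\sum_t\epsilon_th(x_t)\le\frac{2q^{3/2}}{\sqrt n},$$
where the $\epsilon_t$ are independent uniform signs. The last step uses Lemma 2, Eq. (2), and the fact that each $x_t$ has law $\mu$.

Let $\Omega_l$ be the event that $\zeta_l,\zeta_l'\le\beta/2$. Then
$$\Pr(\Omega_l^c)\le4\beta+\frac{4q^{3/2}}{\beta\sqrt n}.$$
By positive homogeneity, on $\Omega_l$ we have $\hat{\mathbb E}\psi_l(h(x),y)\ge0$ for all $h\in\mathcal H$ simultaneously.

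For any $v\in\mathbb R^q$ and $h=s\langle v,\varphi\rangle$,
$$|\langle v,\varphi(x)\rangle-\mathbf 1\{y=l\}|\ge|h(x)-s(x)\mathbf 1\{y=l\}|\ge\lambda s(x)\mathbf 1\{y=l\}+\psi_l(h(x),y).$$
On $\Omega_l$, coordinate $l$ of every readout therefore has average error at least $\lambda\hat{\mathbb E}[s\mathbf 1\{y=l\}]$. Off $\Omega_l$, its error is nonnegative. Summing over $l\le M$ yields
$$\begin{aligned}\mathbb E_SA(\varphi,S)&\ge\lambda\,\mathbb E[s(x)\mathbf 1\{y\ne m\}]-\sum_{l\le M}\mathbb E\big[\mathbf 1_{\Omega_l^c}\hat P(y=l)\big]\\&\ge\lambda-\frac2q-5\beta-\frac{4q^{3/2}}{\beta\sqrt n}-\frac M{\sqrt n}.\end{aligned}$$
Here we used $P(y=l)\le1/M$ and $\mathbb E|\hat P(y=l)-P(y=l)|\le n^{-1/2}$.

*Random maps.* The last bound is uniform in $d$ and $\varphi$. Choose $n$ large, and then choose $d$ large. Since $A\le1$, discarding the event that $S$ is not $\rho$-separable costs an arbitrarily small amount. For any random $\varphi$, Fubini's theorem now gives a fixed $\rho$-separable $S$ for which $\mathbb E_\varphi A(\varphi,S)$ is at least $\lambda-2/q-5\beta$, up to an arbitrarily small error. $\square$

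Finally, we recall a standard fact. Let $T_\theta h(x)=\mathbb E_\xi h(\theta x+\sqrt{1-\theta^2}\,\xi)$. If $h=\sum_kh_k$ is the Hermite decomposition, then $T_\theta h=\sum_k\theta^kh_k$. Hypercontractivity (Nelson, 1973) gives
$$\|T_\theta h\|_2\le\|h\|_{1+\theta^2}\quad(0\le\theta\le1),\qquad\|h_k\|_p\le(p-1)^{k/2}\|h_k\|_2\quad(p\ge2).\tag{3}$$

### A. Proof of Theorem 1

**Theorem 1.** For $q\ge3$, $\mathcal E_q\le\rho+\sqrt{2/\pi}\,m\kappa/\sqrt{q-2}$. For $q\ge4\lceil\log m\rceil$, the same predictor has expected multi-class hinge loss at most $7\kappa\sqrt{\lceil\log m\rceil/q}/(1-\rho)$ on every $\rho$-separable set.

**Proof.** Let $\varphi(x)=\Gamma x$, where $\Gamma\in\mathbb R^{q\times d}$ has independent standard Gaussian entries. Let $W$ witness separability. Put $v_j=|w_j|^2\Gamma w_j/|\Gamma w_j|^2$, with $v_j=0$ if $w_j=0$.

Let $x^\perp$ be the part of $x$ orthogonal to $w_j$. The error $\varepsilon_j=\langle v_j,\Gamma x\rangle-\langle w_j,x\rangle$ has the law of
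$$|w_j|\,|x^\perp|\,N/\chi_q,$$
where $N$ is standard normal and $\chi_q$ is an independent chi variable with $q$ degrees of freedom. Since $\mathbb E\chi_q^{-2}=1/(q-2)$, we get $\mathbb E|\varepsilon_j|\le\sqrt{2/\pi}\,\kappa/\sqrt{q-2}$. Summing over $j$ proves the first part.

For the second part, let $k=\lceil\log m\rceil$. We have $\mathbb EN^{2k}\le(2k)^k$ and $\mathbb E\chi_q^{-2k}=\prod_{i=1}^k(q-2i)^{-1}\le(2/q)^k$. Hence
$$\mathbb E\max_j|\varepsilon_j|\le2m^{1/(2k)}\kappa\sqrt{k/q}\le2\sqrt e\,\kappa\sqrt{k/q}.$$
By Eq. (1), the hinge loss is at most $2\max_j|\varepsilon_j|/(1-\rho)$. Finally, $4\sqrt e<7$. $\square$

### B. Proof of Theorem 2

**Theorem 2.** For $\kappa\ge1$ and $q\ge1$, with $\eta$ and $\Delta$ as in Section 4,
$$\mathcal E_q\ge\min\{1,\rho+\eta\}-C(m^{-1}+\Delta^{2/3}).$$

We will bound the absolute values in $G_l$ from below using signs, chosen so that all constant and first-order terms cancel. Two lemmas control what remains. Write $Jh=\mathbb E_\mu[xh(x)]\in\mathbb R^d$ and $p'=p/(p-1)$.

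**Lemma 4.** Let $Q\subseteq\mathbb R^d$ be a subspace of dimension $q$, let $z$ be standard Gaussian in $Q$, and let $2\le p\le q$. For every bounded measurable $h$,
$$\Big\|\mathbb E_\xi[h(\xi)\operatorname{sign}\langle z,\xi\rangle]-\sqrt{\tfrac2{\pi q}}\,\langle z,Jh\rangle\Big\|_{L_2(z)}\le\frac{Cp}q\|h\|_{p'} .$$

**Proof of Lemma 4.** Replace $h$ by its conditional expectation given the projection onto $Q$. This preserves the left side and does not increase the right side, so we may assume $d=q$.

Let $\omega=\xi/|\xi|$, which is independent of $|\xi|$. For a homogeneous polynomial $F$ of degree $k\ge1$ and $t\ge2$,
$$\|F(\omega)\|_t=\frac{\|F(\xi)\|_t}{\||\xi|^k\|_t}\le q^{-k/2}\|F(\xi)\|_t .$$
Let $B$ be a symmetric $3$-tensor of Euclidean norm one. Then $\langle B,\xi^{\otimes3}\rangle$ is the sum of a degree-three Hermite component of $L_2$ norm $\sqrt6$ and the term $3\sum_{i,j}B_{iij}\xi_j$. The latter has $L_2$ norm at most $3\sqrt q$. By Eq. (3), for such $B$ and any unit vector $v$,
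$$\|\langle v,\omega\rangle\|_t\le\sqrt{t/q},\qquad\|\langle B,\omega^{\otimes3}\rangle\|_p\le\frac{\sqrt6\,p^{3/2}+3\sqrt{pq}}{q^{3/2}}\le\frac{6p}q.\tag{4}$$

Write $\operatorname{sign}\langle z,\xi\rangle-\sqrt{2/(\pi q)}\,\langle z,\xi\rangle=U_1+U_2$, where
$$U_1=\operatorname{sign}\langle z,\omega\rangle-\sqrt{2/\pi}\,\langle z,\omega\rangle,\qquad U_2=\sqrt{2/\pi}\,\langle z,\omega\rangle\big(1-|\xi|/\sqrt q\big).$$

Gaussian concentration gives $\|1-|\xi|/\sqrt q\|_p\le C\sqrt{p/q}$. By Hölder's inequality, independence and Eq. (4),
$$\|\mathbb E_\xi[hU_2]\|_{L_2(z)}\le\sup_{|v|=1}\mathbb E\big[h\langle v,\omega\rangle(1-|\xi|/\sqrt q)\big]\le\frac{Cp}q\|h\|_{p'}.$$

For $U_1$, take an independent copy $\xi'$ with direction $\omega'$, and let $\vartheta=\langle\omega,\omega'\rangle$. The Gaussian arcsine identity gives
$$\mathbb E_z[U_1(\xi)U_1(\xi')]=\tfrac2\pi(\arcsin\vartheta-\vartheta).$$
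The power series of $\arcsin$ shows that $|\arcsin\vartheta-\vartheta-\vartheta^3/6|\le|\vartheta|^5$. Using Hölder's inequality and Eq. (4) again,
$$\begin{aligned}\|\mathbb E_\xi[hU_1]\|_{L_2(z)}^2&\le\big|\mathbb E[h\,\omega^{\otimes3}]\big|^2+\mathbb E\big[|h(\xi)h(\xi')|\,|\vartheta|^5\big]\\&\le\big((6p/q)^2+(5p/q)^{5/2}\big)\|h\|_{p'}^2 .\end{aligned}$$
Since $p\le q$, the lemma follows. $\square$

**Lemma 5.** Let $q\ge3$ and $p=2\log q$, and suppose $\tau^2p\le1/4$. Let $\mathcal H$ be regular, let $z$ be as in Lemma 4, and let $a\sim N(0,\tau^2I_d)$ be independent of $z$. For $h\in\mathcal H$, define $R_1$ and $R_2$ by
$$H(a):=\mathbb E_\xi h(a+\sigma\xi)=\mathbb E_\mu h+\langle Jh,a\rangle+R_1(a),$$
$$K(a,z):=\mathbb E_\xi[h(a+\sigma\xi)\operatorname{sign}\langle z,\xi\rangle]=\sigma\sqrt{\tfrac2{\pi q}}\,\langle Jh,z\rangle+R_2(a,z).$$
Then
$$(\mathbb ER_1^2)^{1/2}\le e\tau^2p\,\|h\|_1,\qquad(\mathbb ER_2^2)^{1/2}\le Cp\Big(\frac1q+\frac\tau{\sqrt q}\Big)\|h\|_1 .$$

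**Proof of Lemma 5.** Normalize $\|h\|_1=1$. Eq. (2) gives $\|h\|_{p'}\le e$ and $\|h\|_{(p')^2}\le e^2$. Eq. (3) with $\theta^2=1/p$ then gives
$$\sum_kp^{-k}\|h_k\|_2^2\le e^2.$$
Since $H(a)=T_\tau h(a/\tau)$, we have $R_1(a)=\sum_{k\ge2}\tau^kh_k(a/\tau)$. Using $\tau^2p\le1/4$,
$$\mathbb ER_1^2\le e^2(\tau^2p)^2,\qquad\mathbb E|\nabla R_1|^2=\tau^{-2}\sum_{k\ge2}k\tau^{2k}\|h_k\|_2^2\le2e^2\tau^2p^2 .$$

Next, let $h^a(\xi)=h(a+\sigma\xi)$. Differentiating the Gaussian density gives
$$Jh^a=\sigma\nabla H(a)=\sigma Jh+\sigma\nabla R_1(a).$$
By Jensen's inequality and Eq. (3), with $1+\tau^2\le p'$,
$$\mathbb E_a\|h^a\|_{p'}^2=\mathbb E_\mu\big(T_\tau|h|^{p'}\big)^{2/p'}\le\big\|T_\tau|h|^{p'}\big\|_2^{2/p'}\le\|h\|_{(p')^2}^2\le e^4 .$$
Apply Lemma 4 to $h^a$, conditionally on $a$. Its error has $L_2(a,z)$ norm at most $Cp/q$. The rest of $R_2$ is $\sigma\sqrt{2/(\pi q)}\,\langle\nabla R_1(a),z\rangle$, whose $L_2$ norm is at most $C\tau p/\sqrt q$. $\square$

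**Proof of Theorem 2.** By increasing $C$, we may assume that $m\ge6$ and that $\Delta$ is below a small absolute constant. Since $\Delta\ge(\log2)/\kappa$ and $\log q\le\Delta\kappa$, this ensures $\kappa\ge4$ and $\tau^2p\le1/4$ for $p=2\log q$.

First, suppose $q\ge m^2\kappa^2/2$. Set
$$\nu=\sqrt{1+\frac1{M-4}},\qquad\eta'=\frac{(M-4)\sigma}{c\nu}\sqrt{\frac2{\pi q}},$$
$$\lambda=\min\{1,\rho+\eta'\},\qquad\theta=\frac{M-4}{M-3}\cdot\frac{\lambda-\rho}{\eta'} .$$
These choices satisfy $\theta\ge0$ and
$$\frac\lambda{M-3}+\theta\le1,\qquad(M-3)\,\theta\,\sigma\sqrt{\frac2{\pi q}}=c\nu(\lambda-\rho).\tag{5}$$

We verify the hypothesis of Lemma 3. Fix a regular $\mathcal H$ and $l\in[M]$. Choose a $q$-dimensional subspace $Q\supseteq J\mathcal H$, with orthogonal projection $\Pi$. For a triple $\iota$ not containing $l$, define
$$z_\iota=\frac1\nu\,\Pi\Big(g_l-\frac1{M-4}\sum_{t\in[M]\setminus(\iota\cup\{l\})}g_t\Big).$$
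This vector is standard Gaussian in $Q$ and is independent of $a_\iota$.

Divide the triples $\iota=(i,j,k)$ into four groups: $i=l$, $j=l$, $k=l$, and $l\notin\iota$. Their probabilities are $1/M$, $1/M$, $1/M$ and $(M-3)/M$. In the second group use $|h|\ge h$, and in the third use $|h|\ge-h$. In the fourth, Eq. (5) allows us to use
$$|h(a_\iota+\sigma\xi)|\ge\Big(\frac\lambda{M-3}+\theta\operatorname{sign}\langle z_\iota,\xi\rangle\Big)h(a_\iota+\sigma\xi).$$
It follows that $G_l(h)\ge Z_l(h)$, where
$$\begin{aligned}Z_l(h)={}&-\lambda\operatorname*{avg}_{i=l}H(a_\iota)+\operatorname*{avg}_{j=l}H(a_\iota)-\operatorname*{avg}_{k=l}H(a_\iota)+\lambda\operatorname*{avg}_{l\notin\iota}H(a_\iota)\\&+(M-3)\,\theta\operatorname*{avg}_{l\notin\iota}K(a_\iota,z_\iota).\end{aligned}\tag{6}$$
This expression is linear in $h$.

Substitute the expansions of Lemma 5 into Eq. (6). The four coefficients in the first line sum to zero, so the terms involving $\mathbb E_\mu h$ and $\langle Jh,u\rangle$ cancel. Let $\bar g$ be the average of $g_t$ over $t\ne l$. Over the four groups, the averages of $a_\iota/c-2u$ are respectively
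$$g_l,\qquad\bar g+\frac\rho2(g_l-\bar g),\qquad\bar g-\frac\rho2(g_l-\bar g),\qquad\bar g .$$
Apart from remainders, the first line of Eq. (6) therefore equals
$$-c(\lambda-\rho)\langle Jh,\,g_l-\bar g\rangle .$$
By symmetry, the average of $z_\iota$ is $\nu^{-1}\Pi(g_l-\bar g)$. Since $Jh\in Q$, Eq. (5) shows that the main term of the second line is exactly the opposite quantity.

Only the remainders survive. Eq. (5) gives $(M-3)\theta\le C\sqrt q/\kappa$. Also, $\tau\le C/\kappa$ and $\sqrt q\ge\kappa$. By Lemma 5 and the triangle inequality in $L_2$,
$$(\mathbb EZ_l(h)^2)^{1/2}\le\Big(4e\tau^2p+C\frac{\sqrt q}\kappa\,p\Big(\frac1q+\frac\tau{\sqrt q}\Big)\Big)\|h\|_1\le\frac{C\log q}{\kappa^2}\|h\|_1 .$$
Lemma 3 now yields
$$\mathcal E_q\ge\lambda-\frac2q-C\Big(\frac{\sqrt q\log q}{m\kappa^2}\Big)^{2/3}\ge\lambda-\frac1m-C\Delta^{2/3}.$$
Finally, $\eta'\ge(1-C/m-C/\kappa^2)\eta$, so
$$\lambda\ge\min\{1,\rho+\eta\}-C/m-C/\kappa^2.$$
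Since $\kappa^{-2}\le C\Delta^{2/3}$, the theorem holds in this case.

Next, suppose $q<m^2\kappa^2/2$, and let $q_0=\lceil m^2\kappa^2/2\rceil$. At $q_0$, the value of $\eta$ is at least one. The value of $\Delta$ at $q_0$ is at most $6\log(m\kappa)/\kappa$, which is at most six times its value at $q$. By monotonicity and the first case,
$$\mathcal E_q\ge\mathcal E_{q_0}\ge1-C(m^{-1}+\Delta^{2/3}).\qquad\square$$

### C. Proof of Theorem 3

**Theorem 3.** For $\kappa\ge4$, $m\ge6$ and $q\ge3$,
$$\mathcal E_q\ge1-\frac2q-5\Big(\frac{q^{1+32/\kappa^2}}{(m-1)^2}\Big)^{1/3}.$$

**Proof.** Every $0$-separable set is $\rho$-separable, so it suffices to take $\rho=0$. Then $\tau^2=5/(\kappa^2-6)\le8/\kappa^2$. Take $\lambda=1$ and discard the nonnegative terms of $G_l$. This gives
$$G_l(h)\ge Z_l(h):=-\mathbb E_\xi\,h\big(c(2u+g_l)+\sigma\xi\big).$$
By Eqs. (2) and (3),
$$(\mathbb EZ_l(h)^2)^{1/2}=\|T_\tau h\|_2\le\|h\|_{1+\tau^2}\le q^{16/\kappa^2}\|h\|_1 .$$
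Apply Lemma 3 with $b=q^{16/\kappa^2}$. $\square$

### D. Proof of Theorem 4

**Theorem 4.** Let $\rho=0$ and fix $1<\kappa<\alpha$. If $q=\lceil m^\alpha\rceil$, then $\mathcal E_q\to0$ as $m\to\infty$.

**Proof.** Rescale so that $r=1$, and let $\theta=1/\kappa$. Extend the inputs and the weights of an exact fit to the unit vectors
$$x'=\big(x,\sqrt{1-|x|^2},0\big),\qquad w_j'=\big(\theta w_j,0,\sqrt{1-\theta^2|w_j|^2}\big).$$
On the training set, $\langle w_j',x'\rangle=\theta\,\mathbf 1\{j=y\}$.

Fix $\alpha_0\in(\kappa,\alpha)$ and let $t=\sqrt{\alpha_0(1+\theta)\log m}$. Let $p_0$ and $p_1$ be the probabilities that two standard jointly Gaussian variables both exceed $t$, at correlations $0$ and $\theta$ respectively. The Gaussian tail bound gives the first estimate below. Integrating the joint density over $[t,t+1]^2$ gives the second:
$$p_0\le e^{-t^2}=m^{-\alpha_0(1+\theta)},\qquad p_1\ge\frac1{2\pi}\exp\Big(-\frac{(t+1)^2}{1+\theta}-\frac1{2(1-\theta^2)}\Big)=m^{-\alpha_0-o(1)}.$$

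For independent standard Gaussian vectors $\xi_1,\dots,\xi_q\in\mathbb R^{d+2}$, define
$$\varphi_i(x)=\mathbf 1\{\langle\xi_i,x'\rangle>t\},\qquad V_{ij}=\frac{\mathbf 1\{\langle\xi_i,w_j'\rangle>t\}}{qp_1}.$$
The correct coordinate of $V^\top\varphi(x)$ has mean one and variance at most $1/(qp_1)$. Every other coordinate is nonnegative and has mean $p_0/p_1$. Hence, uniformly over dimensions and training examples,
$$\mathbb E\|V^\top\varphi(x)-e_y\|_1\le\frac1{\sqrt{qp_1}}+\frac{mp_0}{p_1}\le m^{-(\alpha-\alpha_0)/2+o(1)}+m^{1-\alpha_0/\kappa+o(1)}\to0.\qquad\square$$

## References

Arriaga, R. I. and Vempala, S. An algorithmic theory of learning: Robust concepts and random projection. In *FOCS*, 1999.

Becker, A., Ducas, L., Gama, N., and Laarhoven, T. New directions in nearest neighbor searching with applications to lattice sieving. In *SODA*, 2016.

Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

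Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *ITCS*, 2015.

Garg, N., Kleinberg, J., and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

Geng, X. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7), 2016.

Hsu, D., Sanford, C., Servedio, R. A., and Vlatakis-Gkaragkounis, E.-V. On the approximation power of two-layer networks of random ReLUs. In *COLT*, 2021.

Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5), 2019.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

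Nelson, E. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

Rietz, R. E. A proof of the Grothendieck inequality. *Israel Journal of Mathematics*, 19, 1974.

Wang, J. and Geng, X. Theoretical analysis of label distribution learning. In *AAAI*, 2019.

Wang, J. and Geng, X. Label distribution learning machine. In *ICML*, PMLR 139:10749–10759, 2021.
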